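\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\br}{\mathrm{br}}
\newcommand{\QRE}{\mathrm{QRE}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\thesection}{\Roman{section}}

\title{\bf A Dichotomy for Generalized Individual Q-learning\\ in Potential Games with Partial Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smoothed fictitious play and individual Q-learning each approach the quantal response equilibria of every potential game. Donmez and Sayin combined the two rules for agents who observe only some opponents, and proved convergence in potential polymatrix games for every observability graph. We determine what happens when interactions need not be pairwise and observed opponents are modeled by independent beliefs, as in fictitious play. Almost sure convergence in all potential games holds if and only if every agent observes everyone, or every agent observes at most one other agent. On every other graph, and at low temperature, a suitable identical-interest game with three-way interactions keeps play away from equilibrium forever. A linear statistic of the play can even be made to follow any prescribed smooth, compactly supported vector field, up to a rescaling of time and an arbitrarily small error. This behavior survives small payoff perturbations. It has positive probability from every initialization, and probability close to one from the uninformed initialization when the step sizes are small. In particular, one smoothed fictitious player and two individual Q-learners with a common payoff can fail to converge. Averaging the observed actions jointly restores convergence on every graph.
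\end{abstract}

\section{INTRODUCTION}

Agents in a network rarely have the same information. An agent who sees its opponents' actions can form beliefs about them, as in smoothed fictitious play \cite{FL}. An agent who does not must learn from its payoffs, as in individual Q-learning \cite{LC}. Donmez and Sayin \cite{DS} introduced \emph{generalized individual Q-learning}, which uses beliefs along the edges of an \emph{observability graph} and payoffs elsewhere. They proved that it reaches quantal response equilibrium (QRE) in zero-sum and potential polymatrix games, whatever the graph. This suggests that agents can safely exploit any observations they happen to have.

This paper asks whether that conclusion survives beyond pairwise interactions. Interactions among three agents are common in team tasks. They also enter the continuation payoffs of stochastic games, which \cite{DS} lists as a future direction. Potential games are the natural test, since both of the rules being combined converge in all of them. We find that the combination is safe only near these two extremes.

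The reason is a disagreement between two summaries of the same history. A fictitious player responds to the product of its opponents' empirical frequencies. A Q-learner responds, implicitly, to their joint empirical frequency. Pairwise payoffs cannot distinguish the two. With three-way payoffs, the fictitious player reacts to combinations of actions that were never played together, while the Q-learner ignores them. We show that this difference can sustain motion indefinitely, even when all agents have the same payoff.

Our work belongs to the literature on learning in games, where the distinction between independent and correlated beliefs is classical \cite{FL}. With independent beliefs, convergence under identical interests is due to Monderer and Shapley \cite{MS} and, for smoothed responses, to Hofbauer and Sandholm \cite{HS}. With joint frequencies, Marden, Arslan and Shamma \cite{MAS} proved convergence in potential games under inertia. Coucheney, Gaujal and Mertikopoulos \cite{CGM} proved it for the mean dynamics of individual Q-learning. Mixtures of the two kinds of learner converge in two-agent zero-sum games \cite{AYYS} and in the polymatrix games of \cite{DS}. On the negative side, fictitious play can cycle in games without a potential \cite{Sh,FY}, and multiplicative weights with a large constant step size can be chaotic in congestion games \cite{PPP}. Andrade, Frongillo and Piliouras \cite{AFP} showed that replicator dynamics in unrestricted matrix games can approximate arbitrary flows. Our approximation result is in their spirit, but it holds under identical interests, with sampled actions and a common vanishing step size.

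We characterize the observability graphs on which the dynamics with independent beliefs converge in every potential game. They are the complete graph and the graphs of out-degree at most one. This sufficiency follows from known Lyapunov functions, and our main contribution is the converse. On each remaining graph we construct identical-interest games in which, at low temperature and with positive probability, play avoids equilibrium and approximately follows a prescribed flow. We also show that a variant based on joint frequencies converges on every graph.

Section \ref{sec:pre} describes the games and Section \ref{sec:algo} the dynamics. Section \ref{sec:main} contains the results, Section \ref{sec:ex} gives examples, and Section \ref{sec:con} concludes. Five appendices prove the propositions.

\section{Preliminary: Hypergraph Games}\label{sec:pre}

Let $I=\{1,\dots,n\}$ with $n\ge3$. Agent $i$ has a finite action set $A^i$, and $A=\prod_iA^i$. A \emph{hypergraph game} \cite{PR} has a family $E$ of subsets of $I$, each of size at least two, and payoffs
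\[
u^i(a)=\sum_{e\in E}u^{i,e}(a^e),\qquad a^e=(a^j)_{j\in e}.
\]
Its \emph{order} is $\max_{e\in E}|e|$. Polymatrix games have order two, and every finite game is a hypergraph game with $E=\{I\}$. The game is a \emph{potential game} if there is $\phi:A\to\R$ such that $u^i-\phi$ does not depend on $a^i$, for each $i$. It has \emph{identical interests} if $u^{i,e}=\phi^e$ for all $i$ and $e$. In that case $\phi=\sum_e\phi^e$ is a potential.

We identify actions with point masses and extend functions to distributions by expectation. For $\mu\in\Delta(A)$, we write $\mu^i$ for agent $i$'s marginal and $\mu^{-i}$ for the joint marginal of the others. A strategy profile $\pi$ is read as a product distribution.

At temperature $\tau>0$, the smoothed best response is $\br^i(q)(a)\propto\exp(q(a)/\tau)$. It maximizes $x^Tq+\tau H(x)$ over $x\in\Delta(A^i)$, where $H$ is the entropy. A profile $\pi$ is a QRE \cite{MP} if $\pi^i=\br^i(u^i(\cdot,\pi^{-i}))$ for all $i$. As in \cite{DS}, the QRE-gap is
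\[
\QRE(\pi)=\sum_{i\in I}\big|u^i(\pi)-u^i\big(\br^i(u^i(\cdot,\pi^{-i})),\pi^{-i}\big)\big|.
\]
Let $R(\pi)=\max_{a\in A^1}u^1(a,\pi^{-1})-u^1(\pi)$ be agent 1's regret. For $\mu\in\Delta(A)$, $R(\mu)$ denotes the regret at the product of its marginals. Since $0\le H\le\log|A^1|$ on $\Delta(A^1)$,
\begin{equation}\label{eq:gap}
\QRE(\pi)\ge R(\pi)-\tau\log|A^1|.
\end{equation}

\section{Generalized Individual Q-learning on Hypergraphs}\label{sec:algo}

The observability graph specifies the set $N_i\subset I\setminus\{i\}$ of agents whose actions $i$ observes. A hyperedge $e$ is \emph{visible} to $i$ if $e\setminus\{i\}\subset N_i$, and \emph{hidden} from $i$ otherwise. Write $u^i=\check u^i+\hat u^i$, where $\check u^i$ collects the visible sub-payoffs and $\hat u^i$ the hidden ones. Agent $i$ knows $\check u^i$ and receives $u^i(a_k)$ at stage $k$. It therefore obtains $\hat u^i(a_k)$ by subtraction.

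The dynamics are those of \cite{DS}, with hyperedges in place of edges. At stage $k$, the agents independently draw $a_k^i\sim x_k^i:=\br^i(q_k^i)$, where $q_k^i=\check q_k^i+\hat q_k^i$ and
\begin{align}
\pi^j_{k+1}&=\pi_k^j+\alpha_k(a_k^j-\pi_k^j),\label{eq:pi}\\
\check q_k^i&=\check u^i(\cdot,\pi_k^{-i}),\label{eq:belief}\\
\hat q^i_{k+1}(a)&=\hat q_k^i(a)+\bar\alpha_k^i(a)\big(\hat u^i(a_k)-\hat q_k^i(a)\big),\qquad
\bar\alpha_k^i(a)=\I\{a=a_k^i\}\min\Big\{1,\frac{\alpha_k}{x_k^i(a)}\Big\}.\label{eq:q}
\end{align}
Equation \eqref{eq:belief} uses only beliefs about $N_i$. An agent who observes everyone and has $\hat q_0^i=0$ follows smoothed fictitious play. An agent who observes no one follows individual Q-learning. The initialization is \emph{uninformed} if every $\pi_0^i$ is uniform and every $\hat q_0^i$ is zero.

\begin{remark}
In polymatrix games, \eqref{eq:belief} implies the recursion
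\begin{equation}\label{eq:rec}
\check q^i_{k+1}=\check q_k^i+\alpha_k\big(\check u^i(\cdot,a_k^{-i})-\check q_k^i\big),
\end{equation}
and \cite{DS} uses both descriptions. They differ for games of higher order. We call \eqref{eq:pi}--\eqref{eq:q} the \emph{belief form}, and the dynamics with \eqref{eq:rec} in place of \eqref{eq:belief} the \emph{recursive form}. Only the belief form reduces to classical smoothed fictitious play under full observation.
\end{remark}

\section{Convergence Results}\label{sec:main}

We impose the step-size conditions of \cite{DS} throughout, and write $t_k=\sum_{l<k}\alpha_l$.

\begin{assumption}
The step sizes $\alpha_k\in(0,1)$ are deterministic, with $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$.
\end{assumption}

A \emph{target} consists of a compact convex set $Y\subset\R^d$, a point $y_0\in Y$, and a $1$-Lipschitz field $f:Y\to\R^d$ with $y+f(y)\in Y$ for all $y\in Y$. Let $\psi_t$ be the forward flow of $\dot y=f(y)$. Every compactly supported Lipschitz field gives a target after time is rescaled. Indeed, if $Y$ is a ball containing the support of a $1$-Lipschitz field $f$, then $\|f(y)\|\le\mathrm{dist}(y,\partial Y)$.

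\begin{theorem}[Main Result]\label{thm:main}
Fix an observability graph, and let the agents follow the belief form.

\emph{(a)} Suppose that the graph is complete, or that $|N_i|\le1$ for all $i$. Then in every potential game, for every temperature and initialization, almost surely
\begin{equation}\label{eq:conv}
\mathrm{dist}\big(\pi_k,\{\pi:\pi\text{ is a QRE}\}\big)\to0\qquad\text{and}\qquad q_k^i-u^i(\cdot,\pi_k^{-i})\to0\quad\forall i\in I.
\end{equation}

\emph{(b)} Suppose that the graph is any other graph. For every target and every $\epsilon>0$, there are an identical-interest game $\Gamma$ of order three, an agent $i$, a map $h:A^i\to Y$ and constants $\gamma,\tau_0>0$ with the following property. Let $\Omega_*$ be the event that
\begin{equation}\label{eq:non}
\liminf_{k\to\infty}\QRE(\pi_k)\ge\gamma
\end{equation}
and that, for some stage $K$,
\begin{equation}\label{eq:track}
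\|h(\pi_K^i)-y_0\|\le\epsilon,\qquad
\big\|h(\pi_l^i)-\psi_{t_l-t_k}(h(\pi_k^i))\big\|\le\epsilon\quad\text{whenever }K\le k\le l,\ t_l-t_k\le1/\epsilon .
\end{equation}
For all $\tau\le\tau_0$ and all games whose sub-payoffs lie in a fixed neighborhood of those of $\Gamma$:
\begin{itemize}
\item $\Pr(\Omega_*)>0$ for every initialization and every step-size sequence;
\item $\Pr(\Omega_*)\to1$ as $\sum_k\alpha_k^2\to0$, under the uninformed initialization.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:rec}
The recursive form satisfies \eqref{eq:conv} almost surely for every observability graph, potential game, temperature and initialization.
\end{theorem}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:rec}]
The natural state variable is the joint empirical distribution $\mu$ of the action profiles. In the belief form, $q_k^i$ tracks
\begin{equation}\label{eq:Q}
Q^i(\cdot;\mu):=\check u^i\Big(\cdot,\bigotimes_{j\ne i}\mu^j\Big)+\hat u^i(\cdot,\mu^{-i}).
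\end{equation}
On the graphs in (a), either all agents use product distributions or all use joint distributions. The Lyapunov functions of \cite{HS} and \cite{CGM} then apply.

\begin{proposition}\label{prop:pos}
Theorem \ref{thm:main}(a) and Theorem \ref{thm:rec} hold.
\end{proposition}

We turn to (b). The agents can be labeled so that one of the following holds:
\begin{itemize}
\item[(A)] $\{1,2,3\}$ is visible to agent 1 and hidden from agent 3;
\item[(B)] $\{1,2,3\}$ is visible to all its members, and $\{2,3,4\}$ is hidden from all its members.
\end{itemize}
To see this, suppose that no labeling gives (A). Then each triple is visible to all of its members or to none. There is a triple of the first kind, because some agent observes two others. There is one of the second kind, because the graph is not complete. Passing from one to the other by exchanging one agent at a time, we find two triples of different kinds with two common members. This gives (B).

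Set $g=2$ in case (A) and $g=4$ in case (B). In case (B), agent 3 observes agent 2, so it does not observe agent 4. Hence, in both cases,
\begin{equation}\label{eq:g}
\text{agent 1 observes agents 2 and 3, and $\{1,3,g\}$ is hidden from agent 3.}
\end{equation}

Next we remove the randomness. A \emph{$\delta$-path from $\mu^\circ$} is a sequence $(a_k,\mu_k)_{k\ge k_0}$ in $A\times\Delta(A)$ with
\[
\mu_{k_0}=\mu^\circ,\qquad \mu_{k+1}=\mu_k+\alpha_k(a_k-\mu_k),\qquad\alpha_k\le\delta,
\]
in which each $a_k^i$ maximizes $Q^i(\cdot;\mu_k)$ up to an error $\delta$. Put $s_k=\prod_{l=k_0}^{k-1}(1-\alpha_l)$. In $\mu_k$, the initial distribution has weight $s_k$, and stage $l<k$ has weight $s_k(1/s_{l+1}-1/s_l)$.

Let $\lambda$ be the uniform distribution on $A$. A \emph{$\delta$-run} is defined like a $\delta$-path from $\lambda$, but with the objective
\begin{equation}\label{eq:run}
Q^i(\cdot;\mu_k)-\kappa s_k\,\hat u^i(\cdot,\lambda^{-i})
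\end{equation}
for a fixed $\kappa\in\{0,1\}$. The choice $\kappa=1$ represents estimates that start at zero.

\begin{proposition}\label{prop:track}
For every game $\Gamma$ and $\delta>0$, there are $\tau_0>0$ and a neighborhood of $\Gamma$ such that the following holds for all games in the neighborhood and all $\tau\le\tau_0$. Consider the event that some $\delta$-run of $\Gamma$ satisfies $\|\pi_k^i-\mu_k^i\|_1\le\delta$ for all $i$ and all $k\ge k_0$. This event has positive probability for every initialization and step-size sequence. Under the uninformed initialization, its probability tends to one as $\sum_k\alpha_k^2\to0$.
\end{proposition}

The core of the proof is a game whose paths never settle. Fix a small $\eta>0$ and put $\Lambda=\eta^{-7}$. Agents $1,2,3$, and also agent 4 in case (B), choose values $c_i\in\mathbb Z_7$. All other agents have a single action. The \emph{cycle game} has identical interests, with
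\[
\phi^{12}=\I\{c_1=c_2\}+(1-2\eta^2)\I\{c_1=c_2+1\},\qquad
\phi^{23}=\I\{c_2=c_3\}+(1-\eta^2)\I\{c_2=c_3+1\}.
\]
In case (A), we add
\[
\phi^{123}=-\Lambda\,\I\{c_1=c_3=c_2+2\}.
\]
In case (B), we add instead
\[
\phi^{123}=\Lambda\,\I\{c_1-1=c_3=c_2+2\},\quad
\phi^{234}=-\Lambda\,\I\{c_3=c_2+2,\ c_3-c_4\in\{0,1\}\},\quad
\phi^{34}=\eta^3\I\{c_3=c_4\}.
\]
Agent 2 follows agent 1, and agent 3 follows agent 2. When agent 3 catches up, agent 1's independent beliefs pair agent 3's new value with a value that agent 2 abandoned long ago. This pushes agent 1 one step forward, although the three-way terms vanish on every profile actually played.

\begin{proposition}\label{prop:cycle}
For a sufficiently small absolute constant $\eta$, there is $\mu^\circ$ such that every $\delta$-path of the cycle game from $\mu^\circ$, with $\delta\le\eta^4$, has the following properties at every stage $k$.
\begin{itemize}
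\item[(i)] $R(\mu_k)\ge3\eta^7$.
\item[(ii)] For every Euclidean ball of radius $\varrho$, the stages $l<k$ at which agent 3's marginal $\mu_l^3$ lies in the ball have total weight at most $3\delta+48\varrho/\eta^5$ in $\mu_k$.
\end{itemize}
\end{proposition}

We fix such an $\eta$. If agents 1 and $g$ both report the current position of the cycle, their reports always nearly agree. By (ii), however, a current report differs from most past reports. A payoff that is switched on by disagreement is therefore felt by agent 1 and not by agent 3. This lets us give these two agents different objectives inside an identical-interest game.

\begin{proposition}\label{prop:sim}
For every target and $\epsilon'>0$, there are an identical-interest game $\Gamma'$ of order three with action sets $B^i$, a distribution $\mu^\circ$, a map $h:B^1\to Y$ and $\delta'>0$ with the following property. Along every $\delta'$-path from $\mu^\circ$, we have $R(\mu_k)\ge2\eta^7$, and $z_k=h(\mu_k^1)$ satisfies
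\begin{equation}\label{eq:euler}
z_{k_0}=y_0,\qquad z_{k+1}=z_k+\alpha_k(f(z_k)+e_k),\qquad\|e_k\|\le\epsilon'.
\end{equation}
\end{proposition}

Finally, we enlarge the game so that it creates the initial condition $\mu^\circ$ by itself.

\begin{proposition}\label{prop:boot}
Suppose that agent 1 observes agent 2. Let $\Gamma'$ be an identical-interest game of order three with action sets $B^i$, and fix $\mu^\circ$ and $\delta'>0$. There are $\delta>0$ and an identical-interest game $\Gamma$ of order three, obtained from $\Gamma'$ by adding actions, with the following property. For every $\delta$-run $(\mu_k)$ of $\Gamma$, there are a stage $K$ and a $\delta'$-path $(\nu_k)_{k\ge K}$ of $\Gamma'$ from $\mu^\circ$ such that $\mu_k-\nu_k\to0$. Moreover, every map $h$ from $B^1$ to a convex set $Y$ has an extension $h:A^1\to Y$, independent of the run, with
\[
\|h(\mu_k^1)-h(\nu_k^1)\|\le\delta'\max\|h\|\qquad\forall k\ge K.
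\]
Agents 1 and 2 have $2(|B^i|+1)$ actions in $\Gamma$, and the others have $|B^i|+1$.
\end{proposition}

Apply Propositions \ref{prop:sim}, \ref{prop:boot} and \ref{prop:track} in this order. The constants $\delta'$ and $\delta$ may be decreased before the next proposition is applied. We work on the event of Proposition \ref{prop:track}, and put $z_k=h(\nu_k^1)$ and $\bar y=\max_{y\in Y}\|y\|$.

For $k\ge K$, we have $\|h(\pi_k^1)-z_k\|\le(\delta+\delta')\bar y$. By \eqref{eq:euler} and the discrete Gr\"onwall inequality,
\[
\|z_l-\psi_{t_l-t_k}(z_k)\|\le e^{t_l-t_k}(\epsilon'+\delta'\,\mathrm{diam}\,Y).
\]
The map $\psi_t$ is $e^t$-Lipschitz. Hence \eqref{eq:track} holds with $i=1$ once $\epsilon',\delta',\delta$ are small enough.

Adding actions cannot lower regret, and $\mu_k-\nu_k\to0$. Thus $\liminf_kR(\mu_k)\ge2\eta^7$ in $\Gamma$. Regret is continuous in the profile and in the payoffs. So \eqref{eq:gap} gives \eqref{eq:non} with $\gamma=\eta^7$ when $\delta$, $\tau_0$ and the neighborhood are small enough.
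\end{proof}

\begin{remark}
Multiplying the payoffs and initial estimates by a constant is equivalent to dividing $\tau$ by it. Part (b) therefore applies at any given temperature, for a rescaled game. The games use widely separated payoff scales, and $\gamma$ is small relative to their payoff range. We do not claim that failure is almost sure, or that it is typical for random payoffs.
\end{remark}

\section{Illustrative Examples}\label{sec:ex}

The first example involves only the two classical rules, so it does not depend on how partial observations are used.

\begin{corollary}
Suppose that each of three agents follows either smoothed fictitious play or individual Q-learning, and that both rules are present. There are a $16\times16\times8$ identical-interest game and $\gamma>0$ such that, at every sufficiently low temperature, \eqref{eq:non} has positive probability from every initialization. Under the uninformed initialization, this probability tends to one as $\sum_k\alpha_k^2\to0$. The same holds for all sufficiently close games.
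\end{corollary}

\begin{proof}
Label a fictitious player 1 and a Q-learner 3, so that case (A) holds. Apply Propositions \ref{prop:boot} and \ref{prop:track} directly to the $7\times7\times7$ cycle game. Conclude from Proposition \ref{prop:cycle}(i) as in the last paragraph of the proof above.
\end{proof}

Consequently, no scheme can converge in all potential games on all graphs if it prescribes smoothed fictitious play to agents who observe everyone and individual Q-learning to agents who observe no one.

Second, suppose that each agent observes each other agent independently with probability $p$. The graph satisfies the hypothesis of Theorem \ref{thm:main}(a) with probability
\[
p^{n(n-1)}+\big((1-p)^{n-1}+(n-1)p(1-p)^{n-2}\big)^n .
\]
For the parameters $n=4$ and $p=0,\,0.5,\,0.75,\,1$ used in the simulations of \cite{DS}, this is about $1,\,0.063,\,0.032,\,1$. For fixed $p\in(0,1)$, it tends to zero as $n$ grows. The guarantee over all potential games is thus lost as observations are added, and returns only with the last edge.

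Third, take any smooth vector field with a compact asymptotically stable set, such as the global attractor of the Lorenz equations. Cut the field off far from this set, rescale time, and choose $y_0$ in the set. For small $\epsilon$, applying \eqref{eq:track} over successive long windows shows that, on $\Omega_*$, the statistic $h(\pi_k^i)$ remains in any prescribed neighborhood of the set from stage $K$ on. It follows the flow to within $\epsilon$ on every window of length $1/\epsilon$.

\section{Conclusion}\label{sec:con}

In potential polymatrix games, generalized individual Q-learning converges on every observability graph. For its belief form in general potential games, only the complete graph and the graphs of out-degree at most one retain this guarantee. On all other graphs, identical interests and three-way interactions suffice to approximate arbitrary flows at low temperature. The recursive form avoids the problem by treating observed and unobserved opponents alike.

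Three questions remain: $(i)$ how small and how well conditioned a non-convergent game can be, $(ii)$ how often the phenomenon occurs for random payoffs, and $(iii)$ which transition structures protect learning in stochastic games from it.

\appendix

\section{Proof of Proposition \ref{prop:pos}}\label{app:pos}

We begin with a standard averaging fact.

\begin{lemma}\label{lem:avg}
Let $M_{k+1}=(1-\beta_k)M_k+\beta_k\xi_k$ for $k\ge k_0$, with $\beta_k\in[0,1]$. Let $S_k=\sum_{l=k_0}^{k-1}\beta_l\xi_l$. Then $|M_k-M_{k_0}\prod_{l=k_0}^{k-1}(1-\beta_l)|\le2\sup_l|S_l|$. If $S_k$ converges and $\sum_k\beta_k=\infty$, then $M_k\to0$.
\end{lemma}

\begin{proof}
By linearity, we may assume $M_{k_0}=0$. Both claims then follow from $S_{k+1}-M_{k+1}=(1-\beta_k)(S_k-M_k)+\beta_kS_k$.
\end{proof}

Each estimate is a convex combination of its initial value and payoff values. Hence $x_k^i(a)\ge\underline x>0$, where $\underline x$ depends only on the game, the temperature and the initialization. Let $\mu_k$ be any sequence in $\Delta(A)$ with $\mu_{k+1}=\mu_k+\alpha_k(a_k-\mu_k)$. Whenever $\alpha_k\le\underline x$, the error $D_k^i=\hat q_k^i-\hat u^i(\cdot,\mu_k^{-i})$ satisfies
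\begin{equation}\label{eq:D}
D^i_{k+1}=(1-\alpha_k)D_k^i+\alpha_k\xi_k^i,\qquad
\xi_k^i(a)=\Big(\frac{\I\{a=a_k^i\}}{x_k^i(a)}-1\Big)\big(\hat u^i(a,a_k^{-i})-\hat q_k^i(a)\big).
\end{equation}
The actions are independent given the past, so $\xi_k^i$ is a bounded martingale difference. By Lemma \ref{lem:avg}, $D_k^i\to0$ almost surely.

Take $\mu_0=\bigotimes_i\pi_0^i$, so that $\mu_k^i=\pi_k^i$. Then $q_k^i-v^i(\mu_k)\to0$, where $v^i$ is as follows.
\begin{itemize}
\item For the belief form on the complete graph, $v^i(\mu)=u^i(\cdot,\bigotimes_{j\neq i}\mu^j)$.
\item For the belief form with all $|N_i|\le1$, and for the recursive form, $v^i(\mu)=u^i(\cdot,\mu^{-i})$.
\end{itemize}
Thus $\mu_k$ is a stochastic approximation, with bounded martingale noise and vanishing bias, of
\[
\dot\mu=\bigotimes_ix^i-\mu,\qquad x^i=\br^i(v^i(\mu)).
\]
Its limit set $L$ is almost surely compact, invariant and internally chain transitive \cite[Section 4 and Theorem 5.7]{Ben}. Orbits in $L$ are bounded in both time directions. They therefore satisfy $\mu(t)=\int_{-\infty}^te^{s-t}\bigotimes_ix^i(s)\,ds$, and in particular have full support.

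Let $V(\pi)=\phi(\pi)+\tau\sum_iH(\pi^i)$. In the first case, the marginals $\pi$ of $\mu$ evolve autonomously, and
\[
\frac{d}{dt}V(\pi)=\tau\sum_i(x^i-\pi^i)^T(\log x^i-\log\pi^i)\ge0 .
\]
In the second case, $\dot v^i=u^i(\cdot,x^{-i})-v^i$ is autonomous, and
\[
\frac{d}{dt}V(x)=\frac1\tau\sum_i\mathrm{Var}_{a\sim x^i}\big(u^i(a,x^{-i})-v^i(a)\big)\ge0 .
\]
Suppose that the derivative vanishes at a point of $L$. In the first case, $\pi=x$ is a rest point of the marginal dynamics. In the second, each $\dot v^i$ is constant across actions, so by uniqueness of solutions $v^i$ only changes by constant vectors. In both cases $x$ is a QRE and is constant along the whole orbit, which gives $\mu=\bigotimes_ix^i$.

Hence our function increases strictly along orbits in $L$, except on the compact set $L_0\subset L$ of rest points of this form. The QRE are the critical points of the smooth function $V$. By Sard's theorem, their values have empty interior. Under these conditions every internally chain transitive subset of $L$ lies in $L_0$ \cite[Proposition 6.4]{Ben}. So $L=L_0$, which gives \eqref{eq:conv}. \qed

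\section{Proof of Proposition \ref{prop:track}}

Let $\beta>0$ be small. Constants in $O(\cdot)$ depend only on $\Gamma$. Take the neighborhood of radius $\beta$ in the maximum norm, and choose $\tau_0$ with $\sum_i|A^i|e^{-\beta/\tau_0}\le\beta$. Until the last step of the construction, payoffs refer to the game actually played.

Suppose that $\alpha_k\le\min\{\beta,\underline x\}$ for $k\ge k_0$, and that for some $\kappa\in\{0,1\}$,
\begin{equation}\label{eq:start}
\|\pi^i_{k_0}-\lambda^i\|_1\le\beta,\qquad\|\hat q^i_{k_0}-(1-\kappa)\hat u^i(\cdot,\lambda^{-i})\|_\infty\le\beta\qquad\forall i.
\end{equation}
Let $\chi_k$ indicate that some agent plays an action with $q_k^i(a_k^i)<\max q_k^i-\beta$. Its conditional mean $\bar\chi_k$ is at most $\beta$. Consider the event that all partial sums of $\sum_{k\ge k_0}\alpha_k\xi_k^i(a)$ and $\sum_{k\ge k_0}\alpha_k(\chi_k-\bar\chi_k)$ are at most $\beta$ in absolute value. By Kolmogorov's inequality, its probability given the history up to $k_0$ is at least
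\begin{equation}\label{eq:kol}
1-C\sum_{k\ge k_0}\alpha_k^2 .
\end{equation}
Here $C$ depends on $\beta$, the game, the temperature and the initialization, but not on $k_0$ or the step sizes.

On this event, let $\bar\mu_k$ be the average of the actual profiles, started from $\bar\mu_{k_0}=\lambda$. By \eqref{eq:D}, \eqref{eq:start} and Lemma \ref{lem:avg},
\[
q_k^i=Q^i(\cdot;\bar\mu_k)-\kappa s_k\hat u^i(\cdot,\lambda^{-i})+O(\beta),\qquad\|\pi_k^i-\bar\mu_k^i\|_1\le\beta .
\]
By the same lemma, the stages with $\chi_l=1$ have total weight at most $3\beta$ in each $\bar\mu_k$. At those stages, replace every action by a maximizer of $q_l^i$. Let $\mu_k$ be the average of the modified profiles. Then $\|\mu_k-\bar\mu_k\|_1\le6\beta$, so each modified action maximizes \eqref{eq:run} up to $O(\beta)$. Passing to the payoffs of $\Gamma$ adds another $O(\beta)$. For small $\beta$, this is the required $\delta$-run.

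Under the uninformed initialization, \eqref{eq:start} holds with $k_0=0$ and $\kappa=1$. The bound \eqref{eq:kol} then proves the last claim.

For an arbitrary initialization, we show that \eqref{eq:start} with $\kappa=0$ has positive probability at all large $k_0$. Feed independent uniform profiles into the updates \eqref{eq:pi}--\eqref{eq:q}. Almost surely, $\sum_k\bar\alpha_k^i(a)\ge\sum_k\alpha_k\I\{a_k^i=a\}=\infty$. The martingale
\[
\sum_k\bar\alpha_k^i(a)\big(\hat u^i(a,a_k^{-i})-\hat u^i(a,\lambda^{-i})\big)
\]
converges almost surely, since $\bar\alpha_k^i(a)\le\alpha_k/\underline x$. Lemma \ref{lem:avg} gives $\hat q_k^i\to\hat u^i(\cdot,\lambda^{-i})$, and likewise $\pi_k^i\to\lambda^i$. So for each large $k_0$, some finite sequence of profiles leads to \eqref{eq:start}. Every finite sequence has positive probability under the actual dynamics, and \eqref{eq:kol} is positive for large $k_0$. \qed

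\section{Proof of Proposition \ref{prop:cycle}}

Constants in $O(\cdot)$ are absolute, and $\rho=\sqrt\eta$. We write $m_i(c)$ for the mass of value $c\in\mathbb Z_7$ in agent $i$'s marginal of the current distribution $\mu$. Statements about agent 4 concern case (B) only.

\paragraph{Checkpoints.}
Call a profile \emph{regular} if $c_1-c_2$, $c_2-c_3$ and $c_3-c_4$ lie in $\{0,1\}$. Call $\mu$ a \emph{checkpoint} if it is supported on regular profiles and
\begin{gather*}
m_1(0),\,m_3(-1)\in[\eta/2,2\eta],\qquad m_2(-1)\in[\eta^3/2,2\eta^3],\qquad m_2(-2)\in[\eta^7/9,3\eta^7],\\
m_1(-1),\,m_3(-2)\le\eta^4,\qquad m_1(-2),\,m_3(-3)\le\eta^7,\\
m_1(2),m_1(3),m_1(4),\ \ m_2(1),\dots,m_2(4),\ \ m_3(1),m_3(2),m_3(3)\ \le\ \eta^{10}.
\end{gather*}
Let $\mu^\circ$ put masses $\eta$, $\eta^3$ and $\eta^7$ on $(0,0,-1)$, $(0,-1,-1)$ and $(-2,-2,-2)$, and the rest on $(1,0,0)$, always with $c_4=c_3$. This is a checkpoint. The game is invariant under adding one to all values. We show that a path from a checkpoint reaches a checkpoint shifted by one, so that the argument can be repeated forever.

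\paragraph{One round.}
Start at a checkpoint. Let $T$ be the reciprocal of the product of the factors $1-\alpha_l$ since the start. Then $T$ begins at $1$ and grows by a factor of at most $1+2\eta^4$ per stage. Each stage adds the increment of $T$ to the count $Tm_i(c)$ of the value played. Using the masses at the checkpoint, define
\[
T_1=\frac{m_1(0)+m_3(-1)}{\eta^2}\in[\eta^{-1},4\eta^{-1}],\qquad T_2=T_1/\eta^2,\qquad T_3=T_2/\eta\in[\eta^{-4},4\eta^{-4}].
\]
The \emph{round} consists of the stages with $T<T_3$. We claim that during the round each agent plays only its old or its new value, subject to the following schedule.
\begin{center}
\begin{tabular}{ccccc}
agent & old & new & plays old if $T\le$ & plays new if $T\ge$\\\hline
2 & 0 & 1 & $(1-\rho)T_1$ & $(1+\rho)T_1$\\
3 & 0 & 1 & $(1-3\rho)T_2$ & $(1+3\rho)T_2$\\
1 & 1 & 2 & $(1-3\rho)T_2$ & $(1+4\rho)T_2$\\
4 & 0 & 1 & $(1+4\rho)T_2$ & no claim
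\end{tabular}
\end{center}
Every profile allowed by the schedule is regular. Call a stage \emph{early} if $T\le(1-3\rho)T_2$.

We argue by induction, and assume the claim for the preceding stages of the round. Then $\mu$ is supported on regular profiles. A value not yet played in the round has its checkpoint mass divided by $T$. In particular, $m_1(2),m_3(1)\le\eta^{10}$ at early stages. The schedule also gives
\begin{gather*}
m_1(1)+m_1(2)=1-O(\eta),\qquad m_2(0)+m_2(1)=1-O(\eta^3),\qquad m_3(0)+m_3(1)=1-O(\eta),\\
m_1(1)\ge\eta/2,\qquad m_2(0)\ge1/3\ \text{ if }T\le2T_1,\qquad |Tm_2(0)-T_1|\le2\rho T_1\ \text{ if }T\ge2T_1.
\end{gather*}

Up to additive constants, the objectives \eqref{eq:Q} of the first three agents are
\begin{align*}
v_1(c)&=m_2(c)+(1-2\eta^2)m_2(c-1)+X_1(c),\\
v_2(c)&=m_1(c)+(1-2\eta^2)m_1(c+1)+m_3(c)+(1-\eta^2)m_3(c-1)+X_2(c),\\
v_3(c)&=m_2(c)+(1-\eta^2)m_2(c+1)+X_3(c),
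\end{align*}
where $X_i$ comes from the terms other than $\phi^{12}$ and $\phi^{23}$. Put $P(c)=\Lambda m_3(c)m_2(c-2)$.

In case (A), $X_1(c)=-P(c)$. The term $X_2(c)$ equals $-\Lambda m_1(c+2)m_3(c+2)$ or $-\Lambda\mu(c_1=c_3=c+2)$, according to what agent 2 observes. By regularity, $X_3(c)=-\Lambda\mu(c_1=c,\,c_2=c-2)=0$.

In case (B), $X_1(c)=P(c-1)$. By regularity, the hidden term $\phi^{234}$ contributes $-\Lambda m_3(c+2)$ to agent 2's objective. It contributes nothing for agent 3, since $c_2-c_4\in\{0,1,2\}$, and nothing for agent 4, since $c_2-c_3\in\{0,1\}$. Hence
\[
X_2(c)=\Lambda m_3(c+2)\big(m_1(c+3)-1\big),\qquad X_3(c)=\Lambda m_1(c+1)m_2(c-2)+\eta^3m_4(c),
\]
and agent 4's objective is $\eta^3m_3(c)$.

In both cases, $-\Lambda m_3(c+2)\le X_2(c)\le0$ and $0\le X_3(c)\le\Lambda m_1(c+1)m_2(c-2)+\eta^3$. Since $\Lambda\eta^{10}=\eta^3$, we obtain:
\begin{itemize}
\item $X_2(0)$ and $X_2(1)$ are $O(\eta^3)$;
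\item $P(c)$ and $X_3(c)$ are $O(\eta^3)$ for $c\notin\{0,1\}$, and also for $c=1$ at early stages;
\item $P(0)$ and $X_3(0)$ are at most $3/T+\eta^3$.
\end{itemize}
Every margin used below exceeds the tolerance $\eta^4$ when $\eta$ is small.

\emph{Agent 2.} We have $v_2(1)=2-O(\eta)$, and $v_2(c)\le O(\eta)$ for $c\notin\{0,1,2\}$. Also $v_2(2)\le v_2(1)-m_1(1)+O(\eta^2)$. So agent 2 plays $0$ or $1$. Moreover,
\[
v_2(1)-v_2(0)=\eta^2(1-T_1/T)+(1-4\eta^2)m_1(2)+(1+\eta^2)m_3(1)+O(\eta^3).
\]
This is at most $-\rho\eta^2/3$ for $T\le(1-\rho)T_1$, and at least $\rho\eta^2/3$ for $T\ge(1+\rho)T_1$.

\emph{Agent 3.} We have $v_3(0)\ge1-O(\eta^2)$, and $v_3(c)=O(\eta^3)$ for $c\notin\{-1,0,1\}$. Also $v_3(0)-v_3(-1)\ge\eta^2-O(\eta^3)$. So agent 3 plays $0$ or $1$. Moreover,
\[
v_3(1)-v_3(0)=\eta^2m_2(1)-m_2(0)+X_3(1)-X_3(0)+O(\eta^3).
\]
At early stages $m_2(0)\ge(1+\rho)\eta^2$, so this is at most $-\rho\eta^2/3$. For $T\ge(1+3\rho)T_2$, we have $m_2(0)\le(1-\rho/2)\eta^2$ and $X_3(0)=O(\eta^3)$, so it is at least $\rho\eta^2/3$.

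\emph{Agent 1.} We have $v_1(c)=O(\eta^3)$ for $c\notin\{0,1,2\}$. At an early stage, in both cases, $v_1(1)\ge1-O(\eta^2)$ and
\[
v_1(1)-v_1(2)\ge2\eta^2-O(\eta^3),\qquad v_1(1)-v_1(0)=m_2(1)+P(0)+O(\eta^2).
\]
If $T\le2T_1$, then $P(0)\ge m_3(0)/(9T)\ge\eta/80$. If $T\ge2T_1$, then $m_2(1)\ge1/3$. So agent 1 plays $1$ at early stages.

At the other stages, $m_2(0)=O(\eta^2)$ and $P(0)=O(\eta^3)$. Then $v_1(0)\le O(\eta^2)$ and $v_1(2)\ge1-O(\eta^2)$, so agent 1 plays $1$ or $2$. In both cases,
\[
v_1(2)-v_1(1)=P(1)+O(\eta^2).
\]
For $T\ge(1+4\rho)T_2$, the schedule gives $m_3(1)\ge\rho/2$. Then $P(1)\ge\Lambda(\rho/2)\eta^3/(2T_3)\ge\rho/16$, and agent 1 plays $2$.

\emph{Agent 4.} Its choice satisfies $m_3(c_4)\ge\max_cm_3(c)-\eta$, so $c_4\in\{0,1\}$. For $T\le(1+4\rho)T_2$, we have $m_3(1)=O(\rho)$, so $c_4=0$. This completes the induction.

\paragraph{Return.}
At the first stage after the round, $T_3\le T\le(1+2\eta^4)T_3$. By the schedule, $m_1(1)$ and $m_3(0)$ equal $\eta(1+O(\rho))$, and $m_2(0)=\eta^3(1+O(\rho))$. The masses of the values not played have been divided by $T$. Thus $m_2(-1)\in[\eta^7/9,3\eta^7]$, and each of these masses is at most $\eta^4$ times its checkpoint value. These bounds give the checkpoint conditions shifted by one.

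\paragraph{Properties (i) and (ii).}
The hyperedges containing agent 1 are visible to it. So $v_1$ is, up to a constant, its true payoff against the product of the marginals. We saw that value $0$ is suboptimal by at least $\eta/100$ throughout the round, while $m_1(0)\ge\eta/(2T_3)\ge\eta^5/8$. Hence $R\ge\eta^6/800\ge3\eta^7$.

Within a round, $m_3(-1)$ is proportional to $s_l$ and is at least $\eta^5/8$. Let $l'\le l''<k$ be the first and last stages of a round at which agent 3's marginal lies in the given ball. Then $1-s_{l''}/s_{l'}\le16\varrho/\eta^5$. The stages from $l'$ to $l''$ therefore have total weight
\[
s_k\Big(\frac1{s_{l''+1}}-\frac1{s_{l'}}\Big)\le\frac{s_k}{s_{l''+1}}\Big(\delta+\frac{16\varrho}{\eta^5}\Big).
\]
Each complete round multiplies $s$ by at most $\eta^4$. So the factors $s_k/s_{l''+1}$ sum over the rounds to at most $1+(1-\eta^4)^{-1}\le3$. \qed

\section{Proof of Proposition \ref{prop:sim}}

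We add forecasts to the actions of the cycle game and reward them with the quadratic scoring rule \cite{Br}. We use repeatedly that $\mathrm E\|p-Z\|^2-\|p-\mathrm EZ\|^2$ does not depend on $p$.

Let $F(y)=y+f(y)$, which is a $2$-Lipschitz map of $Y$ into itself. Let $r=\min\{\epsilon'/20,1/4\}$, and let $Y_r\subset Y$ be a finite $r$-net. Choose $p^\circ\in\R^d$ at distance at least $1$ from $Y$. Define $o(p)=F(p)$ on $Y_r$ and $o(p^\circ)=y_0$. Let $D$ bound $\|p-o(p')\|^2$ over $p,p'\in Y_r\cup\{p^\circ\}$.

Let $\Sigma$ consist of the points of $\Delta(\mathbb Z_7)$ whose coordinates are multiples of $1/N$. Every point of this simplex is within $\sqrt7/N$ of $\Sigma$.

Agent 1 now chooses $(c_1,\sigma,p)$, agent 3 chooses $(c_3,p')$, and agent $g$ chooses $(c_g,\sigma')$. Here $\sigma,\sigma'\in\Sigma$ and $p,p'\in Y_r\cup\{p^\circ\}$. Viewing $c_3$ as a unit vector, we add to the common payoff
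\begin{equation}\label{eq:add}
-w_1\|\sigma-c_3\|^2-w_1\|\sigma'-c_3\|^2
-w_2\|p-o(p')\|^2\,\I\{\|\sigma-\sigma'\|>6/N\}-w_3\|p'-o(p)\|^2 .
\end{equation}
The four terms belong to the hyperedges $\{1,3\}$, $\{3,g\}$, $\{1,3,g\}$ and $\{1,3\}$, respectively. We first choose $N$ large. We then choose positive $w_1,w_2,w_3,\delta'$ in this order, each sufficiently small given the previous choices. Extend the checkpoint $\mu^\circ$ by letting $p=p'=p^\circ$ and letting $\sigma=\sigma'$ be uniform on $\Sigma$. Define $h(c_1,\sigma,p)=o(p)$.

Consider a $\delta'$-path from $\mu^\circ$. Each component of an action is $\delta'$-optimal when the other components are held fixed.

\emph{The cycle.} We may assume that the maximum norms of the terms in \eqref{eq:add} sum to at most $\eta^8$. The components $c_i$ then form an $\eta^4$-path of the cycle game, with step sizes at most $\delta'$. Hence $R(\mu_k)\ge3\eta^7-2\eta^8\ge2\eta^7$. In the proof of Proposition \ref{prop:cycle}(ii), the term $3\delta$ comes only from the bound on the step sizes. So that estimate holds here with $\delta=\delta'$.

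\emph{The reports $\sigma$ and $\sigma'$.} Let $m_{3,k}$ be the distribution of $c_3$ under $\mu_k$. Optimality gives
\[
\|\sigma_k-m_{3,k}\|^2\le7/N^2+(w_2D+\delta')/w_1\le9/N^2,
\]
and the same bound holds for $\sigma_k'$. The indicator in \eqref{eq:add} therefore vanishes on the support of every $\mu_k$.

Fix $\sigma\in\Sigma$. At most $13^7$ points of $\Sigma$ lie within $6/N$ of $\sigma$, and $|\Sigma|\ge N$. Also, $\|\sigma_l'-\sigma\|\le6/N$ implies $\|m_{3,l}-\sigma\|\le9/N$. Proposition \ref{prop:cycle}(ii) gives
\begin{equation}\label{eq:spread}
\mu_k\big(\{\sigma':\|\sigma'-\sigma\|\le6/N\}\big)\le\omega:=\frac{13^7}N+3\delta'+\frac{432}{N\eta^5}.
\end{equation}
Our choices can ensure that $D\omega\le r^2$.

\emph{The forecasts $p$ and $p'$.} Put $z_k=\mathrm E_{\mu_k}o(p)=h(\mu_k^1)$ and $z_k'=\mathrm E_{\mu_k}o(p')$. Both lie in $Y$, and both start at $y_0$. By \eqref{eq:g}, agent 3 evaluates the $w_2$-term against the joint distribution of the other two agents. That term therefore vanishes for each of its actions, and
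\[
\|p_k'-z_k\|^2\le r^2+\delta'/w_3\le4r^2 .
\]
Agent 1 evaluates the $w_2$-term with its own report $\sigma_k$ fixed. By \eqref{eq:spread}, deleting the indicator changes the value by an amount between $0$ and $w_2D\omega$, always in the same direction. This holds whether agent 1 uses the product or the joint distribution. Hence
\[
\|p_k-z_k'\|^2\le r^2+D\omega+(w_3D+\delta')/w_2\le4r^2 .
\]
In particular, $p^\circ$ is never played. It follows that
\[
z_{k+1}=z_k+\alpha_k\big(F(z_k')-z_k+d_k\big),\qquad z'_{k+1}=z_k'+\alpha_k\big(F(z_k)-z_k'+d_k'\big),
\]
with $\|d_k\|,\|d_k'\|\le4r$. Subtracting gives
\[
z_{k+1}-z'_{k+1}=(1-2\alpha_k)(z_k-z_k')-\alpha_k\big(f(z_k)-f(z_k')\big)+\alpha_k(d_k-d_k').
\]
Since $\alpha_k\le1/2$, the norm of the right-hand side is at most $(1-\alpha_k)\|z_k-z_k'\|+8r\alpha_k$. So $\|z_k-z_k'\|\le8r$ for all $k$. Therefore \eqref{eq:euler} holds with $\|e_k\|\le16r+4r\le\epsilon'$. \qed

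\section{Proof of Proposition \ref{prop:boot}}

\paragraph{An action that represents $\mu^\circ$.}
Give each agent a new action $*$, and call the actions in $B^i$ ordinary. Extend each term $\phi^e$ by replacing every $*$ with an independent draw from that agent's marginal of $\mu^\circ$, and taking the expectation. There is one exception. If exactly one member $i$ of $e$ plays an ordinary action, and $e$ is hidden from $i$, draw the actions of $e\setminus\{i\}$ from their joint marginal of $\mu^\circ$.

Let $\nu$ be a distribution on ordinary profiles, and let $s\in[0,1]$. For the extended terms,
\begin{equation}\label{eq:star}
Q^i\big(a;\,s(*,\dots,*)+(1-s)\nu\big)-Q^i\big(a;\,s\mu^\circ+(1-s)\nu\big)\quad\text{does not depend on }a\in B^i.
\end{equation}
Indeed, a visible hyperedge containing $i$ contributes equally to both quantities by multilinearity. A hidden one does so by the exception. The remaining hyperedges do not involve $a$.

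\paragraph{A timer.}
In $\Gamma$, agent $i$ chooses a main component $\bar a^i\in B^i\cup\{*\}$. Agents 1 and 2 also choose bits $b_1$ and $b_2$. Let $M$ be large, and put $\theta=M^{-2}$ and $M'=1+(2M+M^3)/\theta$. Add to the extended payoff
\begin{equation}\label{eq:timer}
M\Big(\frac{2b_2}\theta-1\Big)\I\{\bar a^1=*\}+M^3b_1\Big(\frac{b_2}\theta-1\Big)-M'b_2+\sum_{i\ne1}M(2b_1-1)\I\{\bar a^i=*\}.
\end{equation}
The first three terms belong to $\{1,2\}$, which is visible to agent 1. The $i$th term of the sum belongs to $\{1,i\}$. The restriction of $\Gamma$ to ordinary actions and zero bits is $\Gamma'$.

Consider a $\delta$-run with $\delta\le M^{-2}$, and put $\zeta_k=\mu_k(b_2=1)\ge s_k/2$. Constants in $O(\cdot)$ depend only on $\Gamma'$.

Changing $b_2$ from $1$ to $0$ raises the $\{1,2\}$-term by at least $1$ at every action of agent 1. In \eqref{eq:run}, agent 2 integrates this term against a nonnegative measure of mass at least $1-s_k$. So it plays $b_2=0$ as soon as $s_k<1-\delta$. Until then $\zeta_k\ge1/4$. From then on, $\zeta_k$ is proportional to $s_k$ and decreases to zero.

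Agent 1's advantage from $b_1=1$ is $M^3(\zeta_k/\theta-1)+O(M)$. For a constant $C$, it therefore plays $b_1=1$ when $\zeta_k\ge\theta(1+CM^{-2})$, and $b_1=0$ when $\zeta_k\le\theta(1-CM^{-2})$. The stages between these thresholds have total weight $O(M^{-2})$. Hence
\[
\mu_k(b_1=1)=\min\{1,\zeta_k/\theta\}+O(\zeta_k+M^{-2}).
\]

Now suppose that $\zeta_k\le1/M$. With the bits fixed, the advantage of $*$ over any ordinary action is
\[
M\big(2\zeta_k/\theta-1\big)+O(1)\quad\text{for agent 1},\qquad
M\big(2\min\{1,\zeta_k/\theta\}-1\big)+O(1)\quad\text{for the others}.
\]
The correction in \eqref{eq:run} contributes $O(Ms_k)=O(1)$ to these advantages. So, for a constant $C'$, everyone plays $*$ while $\theta(1/2+C'/M)\le\zeta_k\le1/M$, and no one plays $*$ once $\zeta_k\le\theta(1/2-C'/M)$.

Let $K$ be the first stage at which the last inequality holds. In $\mu_K$, the initial distribution and the stages with $\zeta_l>1/M$ have total weight $O(\theta M)=O(1/M)$. The stages between the last two thresholds also have weight $O(1/M)$. Thus $\mu_K$ gives mass $1-O(1/M)$ to the main components $(*,\dots,*)$.

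From stage $K$ on, all actions played are ordinary and both bits are zero. Let $\nu_k$ be the average of these profiles, started from $\nu_K=\mu^\circ$. Then $\mu_k-\nu_k\to0$. The distribution of the main components under $\mu_k$ is within $O(1/M)$, in $\ell_1$, of
\begin{equation}\label{eq:near}
\nu_k+\frac{s_k}{s_K}\big((*,\dots,*)-\mu^\circ\big).
\end{equation}
The terms \eqref{eq:timer} do not distinguish between ordinary actions. For the other terms, the correction in \eqref{eq:run} is $O(s_k)=O(M^{-2})$. By \eqref{eq:star}, $(\nu_k)_{k\ge K}$ is an $O(1/M)$-path of $\Gamma'$ from $\mu^\circ$.

Finally, extend $h$ by ignoring the bit and giving $*$ the mean of $h$ under $\mu^\circ$. This value lies in $Y$ by convexity. By \eqref{eq:near}, $\|h(\mu_k^1)-h(\nu_k^1)\|\le O(1/M)\max\|h\|$. Taking $M$ large proves the proposition. \qed

\end{document}
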